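\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fc}{\mathfrak c}
\newcommand{\bn}{\mathbf n}

\title[A Power Saving in Decoupling for the Circle]{A Power Saving at Intermediate Heights in Decoupling for the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $f=\sum_\theta f_\theta$, where $\theta$ ranges over the $N$ standard caps of the $N^{-2}$ neighborhood of the unit circle, $\hat f_\theta$ is supported in $\theta$, and $|f_\theta|\le1$. Decoupling bounds the area of $\{|f|>\lambda\}$ in a ball of radius $N^2$ by $N^{7+\epsilon}\lambda^{-6}$. For the parabola this bound is sharp. We show that for the circle it can be improved by a power of $N$ whenever $\lambda=N^a$ with $1/2<a<1$. When $a$ is close to $1$ we find the correct order, which is $N^5\lambda^{-4}$ up to a factor $N^\epsilon$.
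\end{abstract}
\maketitle

\section{Introduction}

Decoupling gives the same estimates for all smooth plane curves of nonzero curvature. Its most interesting sharp examples, however, come from the arithmetic of the parabola. In this article we show that, at intermediate heights, the circle has no sharp examples.

\subsection{Setting of the Problem and Main Results}
Cut the annulus $\{\xi\in\R^2:||\xi|-1|\le N^{-2}\}$ into $N$ equal sectors $\theta$, each roughly a $1/N\times1/N^2$ rectangle. Let
\[
\mathcal F=\Big\{f=\sum_\theta f_\theta:\ f_\theta\in\mathcal S(\R^2),\quad \operatorname{supp}\hat f_\theta\subseteq\theta,\quad \|f_\theta\|_\infty\le1\Big\},
\]
and write $U_\lambda=\{x:|f(x)|>\lambda\}$. The work of Bourgain and Demeter \cite{BD} and of Guth, Maldague and Wang \cite{GMW} gives
\begin{equation}\label{old}
|U_\lambda\cap B_{N^2}|\lesssim_\epsilon N^\epsilon\frac{N^7}{\lambda^6}.
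\end{equation}
For the parabola, the quadratic Weyl sum shows that \eqref{old} is sharp at intermediate heights; see Fu, Guth and Maldague \cite{FGM}. For the circle, \eqref{old} is sharp when $\lambda\sim N^{1/2}$ and when $\lambda\sim N$. Following Guth \cite{Guth}, Mulherkar \cite{M} asked which functions saturate it in between, and noted that it was not known whether any do. He proved that a random union of unit balls cannot be the superlevel set of such a function. Our main theorem says that there is no such function.

\begin{theorem}[Main Theorem]\label{main}
There is an absolute constant $c>0$ such that for all $f\in\mathcal F$ and $N^{1/2}\le\lambda\le N$,
\[
|U_\lambda\cap B_{N^2}|\lesssim_\epsilon N^\epsilon\,\frac{N^7}{\lambda^6}\left(\frac{\lambda^2}{N^2}+\Big(\frac N{\lambda^2}\Big)^{c}\right).
\]
\end{theorem}

This saves a power of $N$ at every height $\lambda=N^a$ with $1/2<a<1$. Near the top of the range it gives the correct answer.

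\begin{theorem}\label{sharp}
There are absolute constants $c_0,C>0$ with the following properties. If $f\in\mathcal F$ and $N^{1-c_0}\le\lambda\le N$, then $|U_\lambda\cap B_{N^2}|\lesssim_\epsilon N^{5+\epsilon}\lambda^{-4}$. For every $\lambda$ with $N^{1/2}\le\lambda\le N/C$, some $f\in\mathcal F$ has $|U_\lambda\cap B_{N^2}|\gtrsim N^5\lambda^{-4}$.
\end{theorem}

On larger balls we obtain square root cancellation beyond the exponent $6$.

\begin{theorem}\label{sums}
There is an absolute constant $c>0$ with the following property. Let $\Xi\subset S^1$ be $1/N$-separated and let $|a_\xi|\le1$. For $p=6+2c$ and every ball $B$ of radius at least $N^3$,
\[
\frac1{|B|}\int_B\Big|\sum_{\xi\in\Xi}a_\xi e^{2\pi i\xi\cdot x}\Big|^pdx\lesssim_\epsilon N^{p/2+\epsilon}.
\]
In particular, $|\xi_1+\dots+\xi_4-\xi_5-\dots-\xi_8|\le N^{-3}$ has $\lesssim_\epsilon N^{5-c+\epsilon}$ solutions in $\Xi^8$.
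\end{theorem}

Both conclusions fail for the points $(n/N,n^2/N^2)$ of the parabola. So they cannot follow from results valid for all convex curves, such as the threefold energy bound of Cushman, Demeter and Wu \cite{CDW}. Two recent power savings are special to the circle. Xie and Zhang \cite{XZ} use Gaussian integers to save a power in the fourfold energy of the set of all lattice points on a circle, and \cite{OAI} saves a power in the unit distance problem. These concern exact coincidences, and we do not use them. Our constants $c$ and $c_0$ are very small, and we do not compute them.

\subsection{Setup for Theorem \ref{main}}
Shrink $B_{N^2}$ to the unit disc. For a direction $\omega\in S^1$ we use the coordinates
\[
u(x)=N\,x\cdot\omega^\perp,\qquad t(x)=x\cdot\omega,
\]
and we write $\Delta u=u(x)-u(y)$ and $\Delta t=t(x)-t(y)$. Given $K\ge1$, define
\begin{equation}\label{gram}
G(x,y)=\frac1K\int_\R e^{-\pi\xi^2/K^2}e^{2\pi i(\xi\Delta u-\xi^2\Delta t/2)}d\xi
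=\frac{\exp\big(-\pi K^2(\Delta u)^2/(1+iK^2\Delta t)\big)}{(1+iK^2\Delta t)^{1/2}}.
\end{equation}
This is the Gram matrix of beams of aperture $K/N$, emitted from points of the disc in the direction $\omega$. Let $\|G\|_Z$ be its operator norm on $\ell^2(Z)$. Our main technical result says that the beams from a one-dimensional set are almost orthogonal for most directions.

\begin{proposition}\label{core}
There is an absolute constant $\gamma>0$ with the following property. Let $\epsilon>0$, let $N$ be large in terms of $\epsilon$, and put $L=N^\gamma$. Suppose that a finite subset $X$ of the unit disc satisfies
\begin{equation}\label{frostman}
\#(X\cap B(x,\rho))\le LN\rho\qquad(x\in\R^2,\ \rho\ge1/N).
\end{equation}
Then $X$ can be partitioned into at most $N^\epsilon$ parts. For each part $X'$ there are a number $K\in[L,N^{1/10}]$ and sets $Z_\omega,E_\omega\subseteq X'$, $\omega\in S^1$, such that
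\begin{enumerate}
\item $\|G\|_{Z_\omega}\lesssim\log N$;
\item for each $x\in X'\setminus E_\omega$ there is $z\in Z_\omega$ with $|x-z|\le1/N$ and $|u(x)-u(z)|\le2/K$;
\item $\int_{S^1}\#E_\omega\,d\omega\lesssim N/L$.
\end{enumerate}
\end{proposition}

\subsection{Refocusing of Point Sources}
Taking absolute values gives (1) with a power of $L$ in place of $\log N$. A norm of that size would mean that a wave emitted from some points of $X$ refocuses on $X$ many times. For the parabola this happens, and is known as the Talbot effect. We rule it out for the circle in three steps.

First, a set that is thinly spread over a long range of scales does not refocus at all. This uses Vinogradov's bilinear method \cite[Section 8.5]{IK}. Second, a set that refocuses twice must contain many points on short line segments. This uses decoupling for the cone. Third, if segments refocus many times, then a matrix of cubed distances $|x_i-y_j|^3$ nearly has rank at most $9$. That forces the points $x_i$ close to a curve of bounded degree, which a typical beam crosses only boundedly many times.

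The third step is related to the nonlinear uncertainty principle of Cohen and Dyatlov \cite{CD} for subsets of the line. Their condition $\partial_x\partial_y\log|\partial_x\partial_y\Theta|\ne0$ on a phase $\Theta$ is an infinitesimal version of the nonvanishing of the minors in Section \ref{flatsec}. Our sets are planar and lie on no given curve. We also use Kaufman's averaging over directions \cite{Kau}, the broad/narrow argument of \cite{BG}, and the high/low and pruning arguments of \cite{GMW}.

\subsection{Structure and Organization of the Paper}
\begin{itemize}
\item Section \ref{redsec} deduces all the upper bounds from Proposition \ref{core}.
\item Section \ref{uppersec} proves Proposition \ref{core}.
\item Section \ref{lowersec} gives the example for Theorem \ref{sharp}, and Section \ref{remsec} contains further remarks.
\item Appendix A proves two standard Fourier estimates. Appendix B states the results that we quote.
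\end{itemize}

\subsection{Notation}
\begin{itemize}
\item We write $e(x)=e^{2\pi ix}$. The constant $C$ may change from line to line, $A\lesssim B$ means $A\le CB$, and $N$ is always large. Implicit constants may depend on $\epsilon$.
\item A \emph{$\rho$-square} is a square of the grid $\rho\mathbb Z^2$. Scales are rounded, by factors of at most $2$, so that the grids and strips we use are nested.
\item In proving upper bounds we enlarge $\mathcal F$: we allow $\|f_\theta\|_\infty\lesssim1$, and we allow $\hat f_\theta$ to be supported in a fixed dilate of the rectangle $\theta$.
\end{itemize}

\section{Reduction to Proposition \ref{core}}\label{redsec}

Put $c_0=\gamma/20$ and $c=c_0/5$. Given $r\le N$, group the caps $\theta$ into about $r$ blocks $\tau$ of about $N/r$ consecutive caps, and let $f_\tau=\sum_{\theta\subset\tau}f_\theta$. For a direction $\omega$ in $\tau$, let $\tau^*$ be the $r\times r^2$ rectangle centered at $0$ and pointing along $\omega$. Define
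\[
\langle x\rangle_\tau=1+\frac{|x\cdot\omega^\perp|}r+\frac{|x\cdot\omega|}{r^2},\qquad g_\tau=|f_\tau|^2*\big(r^{-3}\langle\cdot\rangle_\tau^{-10}\big),\qquad g=\sum_\tau g_\tau .
\]
The locally constant property reads
\begin{equation}\label{lc}
|f_\tau(x)|^2\lesssim g_\tau(x)\lesssim\langle x-z\rangle_\tau^{10}g_\tau(z).
\end{equation}
Tile the plane by translates $T$ of $\tau^*$. Fix a partition of unity by nonnegative Schwartz functions $\psi_T$ adapted to the tiles, with Fourier support in the dual rectangle.

\begin{proposition}\label{top}
Let $1\le D\le N^{c_0}$ and $f\in\mathcal F$. Suppose that $f_\theta\ne0$ for only $O(1)$ of any $D$ consecutive caps. If $\lambda\ge N^{1-c_0}$ and $B$ is a ball of radius $N^2$, then
\[
\lambda^4|U_\lambda\cap B|\lesssim N^\epsilon\Big(\frac1D\sum_\theta\|f_\theta\|_2^2+N^{5-20c_0}\Big).
\]
\end{proposition}

\begin{proof}
Assume that $B$ is centered at $0$. Let $Y$ be a maximal $1$-separated subset of $U_\lambda\cap B$. It suffices to bound $\sum_{y\in Y}|f(y)|^4$.

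We first check \eqref{frostman} for $X=N^{-2}Y$. Lemma \ref{L4} with $r=N$ shows that a ball of radius $N$ contains $\lesssim N^{4c_0+\epsilon}$ points of $Y$. Next take $r=\lambda^2/(CN)$ with $C$ large. By \eqref{lc} we have $g\gtrsim\lambda^2/r$ within distance $r$ of $Y$, so the function $g^{\rm hi}$ of Lemma \ref{highlow} is at least $N$ there. For $N\le\rho\le N^2$, that lemma shows that a ball of radius $\rho$ contains $\lesssim N^2\rho/r^3\lesssim N^{6c_0}\rho/N$ points of any $r$-separated subset of $Y$. The two bounds together give \eqref{frostman}.

Now fix a part $X'=N^{-2}Y'$ from Proposition \ref{core}, and take $r=N/K$. By (3) we can choose a direction $\omega=\omega_\tau$ in each block so that $\sum_\tau\#E_{\omega_\tau}\lesssim rN/L$. Write $f_\tau(x)=e(x\cdot\omega)F(u,t)$, where $(u,t)$ are the coordinates of $x/N^2$. Since $K^4\le N^2$, the spectrum of $F$ lies in
\[
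\{(\xi,\zeta-\xi^2/2):|\xi|\lesssim K,\ |\zeta|\lesssim1\}.
\]
Apply (1) for each fixed $\zeta$, and then Cauchy--Schwarz in $\zeta$. This gives $\sum_{Z_\omega}|F|^2\lesssim K\log N\,\|F\|_2^2$. The same holds for all translates of $F$, so
\begin{equation}\label{bessel}
\sum_{z\in N^2Z_\omega}g_\tau(z)\lesssim KN^{-3}\log N\,\|f_\tau\|_2^2.
\end{equation}

For each $N$-square $Q$ meeting $Y'$, choose a set $Z_{\tau,Q}\subset3Q$ that is $r$-separated in the direction $\omega^\perp$ and satisfies $Y'\cap Q\subset Z_{\tau,Q}+C\tau^*$. By (2), we can take $Z_{\tau,Q}\subset N^2Z_\omega$ unless $Q$ meets $N^2E_\omega$. The number of these exceptional pairs $(\tau,Q)$ is $\lesssim rN/L$.

Let $S_{\tau,Q}=\sum_{z\in Z_{\tau,Q}}g_\tau(z)$. This is $\lesssim r^{-3}\int|f_\tau|^2w$ for a weight $w$ adapted to an $N\times r^2$ rectangle. The $f_\theta$ are almost orthogonal on such a rectangle, so $S_{\tau,Q}\lesssim K^2/D$. Apply Lemma \ref{L4} on each $Q$ and use \eqref{bessel}. Up to a negligible error,
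\[
\sum_{y\in Y'}|f(y)|^4\lesssim N^\epsilon r^3\sum_{\tau,Q}S_{\tau,Q}^2\lesssim N^{2\epsilon}r^3\Big(\frac{K^3}{DN^3}\sum_\tau\|f_\tau\|_2^2+K^4\frac{rN}L\Big).
\]
Since $rK=N$ and $L=N^{20c_0}$, summing over the parts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and of the upper bound in Theorem \ref{sharp}]
After multiplying $f$ by a cutoff with spectrum in $B(0,N^{-2})$, we may assume that $\|f_\theta\|_p^p\lesssim N^4$ for $p=2,4,6$. For $\lambda\ge N^{1-c_0}$, both statements follow from Proposition \ref{top} with $D=1$.

Let $\lambda<N^{1-c_0}$. Put $P=\lambda^2/N$, $D=P^{c_0}$ and $r=PD\le N$. We will show that
\begin{equation}\label{goal}
|U_\lambda\cap B_{N^2}|\lesssim N^{4+O(\epsilon)}P^{-3}D^{-2/9},
\end{equation}
which implies the theorem. This is trivial unless $P\ge N^\epsilon$. Let $\Omega=\{g>CN\}\cap B_{N^2}$ with $C$ large.

\emph{The contribution of $\Omega$.} Group the blocks $\tau$ into arcs $\sigma$ of length $s=D^{-1/9}$. By decoupling (B1), the set where some $|f_\sigma|$ exceeds $\lambda/100$ has area
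\[
\lesssim N^{4+\epsilon}\lambda^{-6}s^{-1}(sN)^3=N^{4+\epsilon}P^{-3}s^2.
\]
At any other point of $U_\lambda$ there are two arcs, at distance $\gtrsim s$ from each other and from each other's antipodes, with $|f_\sigma|,|f_{\sigma'}|\gtrsim s\lambda$. For such arcs the sets $\tau+\tau'+B(0,1/r)$, with $\tau\subset\sigma$ and $\tau'\subset\sigma'$, have overlap $O(1/s)$. So Plancherel and \eqref{lc} give $\int_Q|f_\sigma f_{\sigma'}|^2\lesssim s^{-1}\int_Qg^2$ for each $r$-square $Q$. If $Q$ meets $\Omega$, then $g\lesssim|g^{\rm hi}|$ on $Q$. By Lemma \ref{highlow}, the remaining points of $U_\lambda\cap\Omega$ have area
\[
\lesssim(s\lambda)^{-4}s^{-3}N^6/r=N^4P^{-3}s^{-7}D^{-1}.
\]
Both bounds agree with \eqref{goal}.

\emph{The contribution of the complement.} Let $h_T^2$ be the value of $g_\tau$ at the center $x_T$ of $T$. Then $|\psi_Tf_\tau(x)|\lesssim h_T\langle x-x_T\rangle_\tau^{-20}$. By \eqref{lc}, the terms $\psi_Tf_\tau$ with $h_T>h$ add up to $O(g/h)$. Hence, for $C'$ large, the terms with $h_T>C'N/\lambda$ contribute at most $\lambda/4$ outside $\Omega$. So do the terms with $h_T<\lambda/(C'r)$.

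For each of the $O(\log N)$ dyadic values $h$ in between, let $f^h=\sum_\tau f_\tau^h$ be the sum of the terms with $h_T\sim h$. Then $\|f^h_\tau\|_\infty\lesssim h$, and the square function estimate gives
\[
h^2\sum_\tau\|f_\tau^h\|_2^2\lesssim\sum_\tau\|g_\tau\|_2^2\lesssim\sum_\tau\|f_\tau\|_4^4\lesssim N^6/r.
\]
We must bound the set $U^h\subset B_{N^2}$ where $|f^h|\gtrsim\lambda/\log N$. There $|f^h|/h\gtrsim P/\log N$, which is larger than $r^{1-c_0}=P^{1-c_0^2}$. Localize $f^h/h$ to each of $O((N/r)^4)$ balls of radius $r^2$. Proposition \ref{top}, with $r$ in place of $N$ and $1$ in place of $D$, gives
\[
\lambda^4|U^h|\lesssim N^\epsilon\Big(h^2\sum_\tau\|f^h_\tau\|_2^2+h^4N^4r^{1-20c_0}\Big)\lesssim N^{6+\epsilon}/r,
\]
because $h^4\lesssim N^2D^2/r^2$. Thus $|U^h|\lesssim N^{4+\epsilon}P^{-3}D^{-1}$, and \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sums}]
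Let $\delta(\lambda)$ be the proportion of $B$ on which the sum exceeds $\lambda$ in modulus. It suffices to show that $\lambda^p\delta(\lambda)\lesssim N^{3+c+\epsilon}$ for $N^{1/2}\le\lambda\lesssim N$.

If $\lambda\le N^{1-c_0/2}$, apply Theorem \ref{main} on balls of radius $N^2$. It gives $\lambda^p\delta(\lambda)\lesssim N^\epsilon(N\lambda^{2+2c}+N^{3+c})$, which is acceptable. Otherwise put $D=N^{c_0/2}$, so that $\lambda\ge(ND)^{1-c_0}$. Apply Proposition \ref{top} with $ND$ in place of $N$. It gives $\delta(\lambda)\lesssim N^{1+\epsilon}D^{-1}\lambda^{-4}$, which is acceptable because $c\le c_0/2$.

It follows that the eighth power of the sum has mean $\lesssim N^{5-c+\epsilon}$. Taking $a_\xi=1$ gives the last assertion.
\end{proof}

\section{Proof of the Upper Bound}\label{uppersec}

We now prove Proposition \ref{core}.

\subsection{Choice of Scales}
We use three absolute constants. The constant $C_1\ge100$ comes from Lemma \ref{flat}, a small $\eta\le10^{-3}$ is chosen in Section \ref{diffsec}, and a large $C_2$ is chosen in Section \ref{linesec}. For a small $\beta>0$, put
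\[
\Lambda=N^{\eta/(27C_1^3)},\qquad \cL(\rho)=N^{10\beta(2C_1C_2)^{\log(1/\rho)/\log\Lambda}}\quad(1/N\le\rho\le1).
\]
Then $\cL$ is decreasing, $\cL\ge N^{10\beta}$, and $\cL(\rho/\Lambda)=\cL(\rho)^{2C_1C_2}$. We take $\beta$ so small that $\cL(1/N)$ is a very small power of $\Lambda$. Finally we take $\gamma$ very small in terms of $\beta$. Exponents denoted by $C$ or $O(1)$ never depend on $\beta$ or $\gamma$.

By (B5) it suffices to treat a subset $X_1\subseteq X$ that is uniform in the following sense. For dyadic $\rho\ge1/N$, let $N\rho\,d(\rho)$ be the largest number of points of $X_1$ in a $\rho$-square. Then every $\rho$-square meeting $X_1$ contains at least $N\rho\,d(\rho)/L$ of its points. We may assume that $\#X_1>N/L$, since otherwise we can take $E_\omega=X_1$. Thus
\begin{equation}\label{dens}
d(\rho)\lesssim L,\qquad d(1)\gtrsim1/L,\qquad d(\rho')\ge(\rho'/\rho)\,d(\rho)\quad\text{for }\rho'\le\rho.
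\end{equation}
Call $\rho$ \emph{heavy} if $d(\rho)\ge1/\cL(\rho)$. Consider the two ranges $[W/N,W^{3C_1}/N]$ with $W=\Lambda$ and $W=\Lambda^{3C_1^2}$.

Suppose first that one of them contains no heavy scale. Fix its $W$ and take $X'=X_1$. There are two cases.
\begin{enumerate}
\item[(a)] No scale in $[W/N,N^{-\eta}]$ is heavy. Put $K=N^{1/10}$ and $k=K^{1/100}$.
\item[(b)] Some scale in $[W/N,N^{-\eta}]$ is heavy. Let $l=l_1$ be the smallest one, and put $k=W^3$, $K=k^{C_1}$ and $H=\cL(l)^{C_2}$.
\end{enumerate}

Suppose instead that there are heavy scales $l=k/N$ in the first range and $l_1=K/N$ in the second. Put $H=\cL(l)^{C_2}$. A \emph{segment} is a set of at least $kH^{-C_1}$ points of $X_1$ that lie in one $l$-square and within $k^{-10}/N$ of one line. Choose a maximal family of disjoint segments. This splits $X_1$ into two parts, which we treat separately.
\begin{enumerate}
\item[(c)] $X'$ contains no segment.
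\item[(d)] $X'$ is a disjoint union of segments.
\end{enumerate}

In all cases $k\ge\Lambda$ and $k^{100}\le K\le N^{1/10}$. In cases (b), (c) and (d) we also have $K\ge k^{C_1}$ and $K/N\le l_1\le K^{-3}$, and $H$ is a very small power of $k$.

\subsection{Construction of the Sets $Z_\omega$}
For distinct points $x,y$, the set of directions with $|\Delta u|\le w$ has measure $\lesssim w/(N|x-y|)$. Call $x\in X'$ \emph{typical} for $\omega$ if, for all dyadic $w\ge1$ and $w/N\le\rho\lesssim1$,
\begin{equation}\label{typ}
\#\{y\in X_1:|\Delta u|\le w,\ |x-y|\le\rho\}\le L^3w\max_{w/N\le\rho'\le\rho}d(\rho').
\end{equation}
The average of the left side over $\omega$ is $\lesssim w\log N\max d(\rho')$. By Markov's inequality, the average number of atypical points is $\lesssim N/L$.

Put $\varrho=k^5/(KN)$. Say that $x\in X_1$ \emph{collides} if some $y\in X_1$ has $|x-y|>\varrho$ and $|\Delta u|\le k^3/K$. By \eqref{frostman}, the average number of colliding points is $\lesssim L^2k^{-2}N\log N$.

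Divide $S^1$ into arcs $I$. Their length is $k^{-6}$ in cases (a) and (d), and $k^{-5}/(Nl)\le k^{-6}$ in cases (b) and (c). Let $u_I,t_I$ be the coordinates for the center of $I$. Among the points that are typical for some $\omega\in I$, choose a maximal set $X_I$ in which any two points within distance $\varrho$ satisfy $|\Delta u_I|\ge1/K$. Each point $x$ that is typical for some direction in $I$ then has a \emph{representative} $z\in X_I$, with $|x-z|\le\varrho$ and $|u(x)-u(z)|\le2/K$ for all $\omega\in I$.

We partition $X_I$ into \emph{clusters}. In cases (a) and (d) these are single points. In cases (b) and (c) a cluster is the part of $X_I$ in one $l$-square and one strip $jk\le u_I<(j+1)k$. For $\omega\in I$, the coordinate $u$ varies by $O(k)$ on a cluster.

For $\omega\in I$, let $Z^0_\omega$ be the union of the clusters that contain no colliding point and contain the representative of a point typical for $\omega$. In case (d), also omit the points whose segment makes an angle less than $L^{-3}$ with $\pm\omega$. By \eqref{typ},
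\begin{equation}\label{strip}
\#\{y\in X_1:|u(y)-u(z)|\le w\}\lesssim L^4w\qquad(z\in Z_\omega^0,\ w\ge k).
\end{equation}
Each colliding point deprives $\lesssim L^4k$ typical points of their representatives. Each point omitted in case (d) represents at most $L$ points. So on average only $\lesssim N/L$ points of $X'$ are atypical or have their representative outside $Z_\omega^0$.

Label each cluster of $Z^0_\omega$ by $j=\lfloor u/K\rfloor$ and $i=\lfloor L^8t\rfloor$, evaluated at one of its points. A \emph{tube} $Z$ is the union of the clusters with a given $j$ and a given residue of $i$ modulo $3$. Its \emph{slabs} $Z_i$ are obtained by fixing $i$. A tube has at most $L^8$ slabs, and they are $L^{-8}$-separated in $t$. By \eqref{strip} and uniformity,
\begin{equation}\label{squares}
\#Z\lesssim L^4K,\qquad\#\{\rho\text{-squares meeting }Z\}\lesssim L^5/d(\rho)\quad\text{for }\rho\ge K/N.
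\end{equation}
Call $Z$ \emph{bad} if $\|G\|_Z>C_0$, where $C_0$ is a large constant. We will prove that
\begin{equation}\label{fewbad}
\int_{S^1}\#\{\text{bad tubes}\}\,d\omega\le L^{-5}N/K.
\end{equation}

\begin{proof}[Proof of Proposition \ref{core} assuming \eqref{fewbad}]
Let $Z_\omega$ be the union of the tubes that are not bad. Let $E_\omega$ consist of the points of $X'$ that are atypical or whose representative is not in $Z_\omega$. Then (2) holds. A bad tube represents $\lesssim L^4K$ points, so (3) holds.

Since $G$ is positive semidefinite, $\|G\|_{Z\cup Z'}\le\|G\|_Z+\|G\|_{Z'}$. Split the tubes into $O(\log N)$ families in which the labels $j$ differ by at least $\log N$. By \eqref{gram}, the entries between different tubes of a family are $O(N^{-10})$. This gives (1).
\end{proof}

\subsection{The Structure of a Bad Tube}
Let $G_{ij}$ denote the $Z_i\times Z_j$ block of $G$. For points in different slabs we rewrite \eqref{gram} as
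\begin{equation}\label{far}
G(x,y)=\frac1K\Psi\Big(\frac{\Delta u}K,\Delta t\Big)\,e\Big(\frac{(\Delta u)^2}{2\Delta t}\Big),\qquad
\Psi(a,b)=\frac{\exp\big(-\pi a^2/(b^2-ibK^{-2})\big)}{(K^{-2}+ib)^{1/2}}.
\end{equation}
Here $|\Psi|\le L^4$, and the derivatives of $\Psi$ of order at most $10$ are $O(L^C)$.

\begin{lemma}\label{diag}
There is an absolute constant $A$ such that $\|G_{ii}\|\le A$ for every slab.
\end{lemma}

\begin{proof}
We bound the sum of $|G(x,y)|$ over $y\in Z_i$. The points within $\varrho$ of $x$ have $|\Delta t|\le K^{-2}$, and they split into $O(1)$ sets that are $1/(2K)$-separated in $u$. They contribute $O(1)$. All other points have $|\Delta u|>k^3/K$, because $x$ does not collide. Among them, those with $|\Delta t|\le k^{5/2}K^{-2}$ have $|G|\le e^{-k}$. By \eqref{strip}, those with $|\Delta t|\sim\rho\ge k^{5/2}K^{-2}$ contribute $\lesssim L^4(K\rho+k)/(K\sqrt\rho)$. The sum of this over dyadic $\rho\lesssim L^{-8}$ is $O(1)$.
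\end{proof}

Put $m=3\cdot2^{10}+1$.

\begin{lemma}\label{witness}
If $C_0$ is large enough, every bad tube $Z$ has both of the following properties.
\begin{enumerate}
\item[(i)] There are distinct $i,j,j'$ with $\|G_{ij}G_{jj'}\|\ge L^{-16}$.
\item[(ii)] There are coefficients $|a_x|\le1$ for which at least $L^{-30}K$ points of $Z$ each hear at least $m$ slabs. Here $y$ \emph{hears} $Z_j$ if $y\notin Z_j$ and $|\sum_{x\in Z_j}G(y,x)a_x|\ge L^{-30}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $G$ to $Z$, and let $G'$ be obtained by deleting the diagonal blocks.

If (i) fails, the off-diagonal blocks of $(G')^2$ together have norm at most $1$. Its diagonal blocks satisfy $((G')^2)_{ii}\le(G^2)_{ii}\le\|G\|G_{ii}$. Hence $\|G\|\le A+(A\|G\|+1)^{1/2}$, and $Z$ is not bad.

For (ii), let $b$ be a unit eigenvector for the largest eigenvalue of $G'$. This eigenvalue is at least $\|G\|-A\ge1$. By \eqref{squares} and \eqref{far},
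\[
\|b\|_\infty\le\|G'b\|_\infty\le L^7K^{-1/2}.
\]
Take $a=L^{-7}K^{1/2}b$, and suppose that (ii) fails. Let $Y_j$ be the set of points that hear $Z_j$ and hear fewer than $m$ slabs. In $\langle G'b,b\rangle$, the points hearing at least $m$ slabs contribute at most $1$. So do the pairs $(y,j)$ for which $y$ does not hear $Z_j$. Cauchy--Schwarz for the form $G$ now gives
\[
\|G\|-A-2\le\sum_j|\langle G(b1_{Z_j}),b1_{Y_j}\rangle|\le(A\|G\|)^{1/2}\sum_j\|b1_{Z_j}\|_2\|b1_{Y_j}\|_2\le(mA\|G\|)^{1/2}.
\]
Again $Z$ is not bad.
\end{proof}

\subsection{Thinly Spread Sets}\label{diffsec}
We show that in case (a) there are no bad tubes.

\medskip\noindent\textbf{Step 1: Two measures.}
Put $M=N^\beta$. Let $l$ maximize $d(\rho)\rho^{-\beta}$ on $[W/N,1/M]$. By \eqref{dens}, $d(l)\ge N^{-3\beta}$. Since $d<N^{-10\beta}$ on $[W/N,N^{-\eta}]$, we have $l>N^{-\eta}$. Let $\rho_0$ maximize $d$ on $[W/N,l/M]$. Then $d(\rho_0)\ge d(l/M)\ge N^{-4\beta}$, so $\rho_0>N^{-\eta}$ as well.

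Suppose that $Z$ is bad. By Lemma \ref{witness}(i), some off-diagonal block has norm at least $L^{-8}$. By \eqref{squares} and \eqref{far}, its leading singular vectors have entries $O(L^CK^{-1/2})$. Separate the variables in $\Psi$ by expanding a smooth cutoff of it in a Fourier series. Then use \eqref{squares} to restrict to two $l$-squares $Q,Q'$. Let $\mu$ and $\mu'$ be $(Kd(l))^{-1}$ times counting measure on $Z\cap Q$ and $Z\cap Q'$. We obtain functions $|a|,|b|\le1$ with
\begin{equation}\label{big}
\mathcal B:=\Big|\iint a(x)b(y)\,e\Big(\frac{(\Delta u)^2}{2|\Delta t|}\Big)d\mu(x)d\mu'(y)\Big|\ge L^{-C}.
\end{equation}

Let the centers of $Q$ and $Q'$ have $t$-coordinates $t_0$ and $t_0+T$, where $T\gtrsim L^{-8}$. Put $\kappa=2l/T$ and $R=K^2/(2T)$. Let $v,v'\in[0,1)$ be the fractional parts of $u(x)/K$ and $u(y)/K$. Define $s,s'\in[-1,1]$ and $\tilde v,\tilde v'$ by
\[
1+\kappa s=\frac T{t_0+T-t(x)},\quad 1+\kappa s'=\frac T{t(y)-t_0},\quad\tilde v=v(1+\kappa s),\quad\tilde v'=v'(1+\kappa s').
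\]
A direct calculation gives
\begin{equation}\label{mehler}
\frac{(\Delta u)^2}{2|\Delta t|}=Rv\tilde v+Rv'\tilde v'+R\,\frac{\kappa s\,\tilde v'^2-2\tilde v\tilde v'+\kappa s'\,\tilde v^2}{1-\kappa^2ss'}.
\end{equation}

Write $\mu=\frac{d(\rho_0)}{d(l)}\sum_q\mu_q$, where $q$ runs over the $\rho_0$-squares meeting $Z\cap Q$ and $\mu_q$ is supported in $q$. On $q$ we have $s=s_q+O(1/M)$ for some $s_q$. Let $\nu$ give mass $d(\rho_0)/d(l)$ to each $q$. Every point of $Z$ is within $1/N$ of a typical point. So \eqref{typ} and the choices of $\rho_0$ and $l$ give, for intervals $J$,
\begin{equation}\label{prod}
\begin{aligned}
\mu_q\{v\in J\}&\le L^C|J|&&\text{if }|J|\ge k/K,\\
\nu\{q:s_q\in J\}&\le L^C|J|^\beta&&\text{if }|J|\ge1/M.
\end{aligned}
\end{equation}
For the second bound we take $w\sim N\rho_0$ and $\rho\sim l|J|$ in \eqref{typ}, and use uniformity. The same statements hold for $\mu'$.

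\medskip\noindent\textbf{Step 2: The double large sieve.}
Let $n$ be the least integer with $R\kappa^{2n}\le1$. Then $1/(11\eta)\le n\le1/\beta$. For $0\le j\le n$ put
\[
(\phi_{0j},\phi_{1j},\phi_{2j})=s^j(s,\tilde v,\tilde v^2),\qquad(\lambda_{0j},\lambda_{1j},\lambda_{2j})=R\kappa^{2j}(\kappa,-2,\kappa).
\]
The first two terms of \eqref{mehler} can be absorbed into $a$ and $b$. The last term equals
\[
\sum_{i,j}\lambda_{ij}\,\phi_{ij}(v,s)\,\phi_{2-i,j}(v',s')+O(\kappa^2),
\]
and this error does not affect \eqref{big}. Let $P_\xi=\sum\xi_{ij}\phi_{ij}$, and let $\Pi$ be the box $|\xi_{ij}|\le\max(1,|\lambda_{ij}|)$. Summing an arithmetic progression gives
\begin{equation}\label{vol}
\prod_{j\ge0}\max(1,K^{x-2}R\kappa^{2j})=K^{nx^2/4+O(1)}\qquad(0\le x\le2).
\end{equation}
In particular $|\Pi|=K^{3n+O(1)}$. Apply H\"older's inequality with an integer exponent $p$ in each variable, and then (B2). This gives
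\begin{equation}\label{vino}
\mathcal B^{2p^2}\lesssim\frac{L^{Cp^2}}{|\Pi|}\int_\Pi\Big|\int e(P_\xi)d\mu\Big|^{2p}d\xi\int_\Pi\Big|\int e(P_\xi)d\mu'\Big|^{2p}d\xi.
\end{equation}
Put $\varsigma=M^{-1/(6n+12)}$ and $\delta=\varsigma^{\beta/4}$. In Step 3 we show that
\begin{equation}\label{spec}
\mathcal S=\Big\{\xi\in\Pi:\Big|\int e(P_\xi)d\mu\Big|\ge\delta\Big\}\quad\text{has measure at most }K^{1.4n+O(1)},
\end{equation}
and likewise for $\mu'$. Choose $p$, depending only on $\beta$, so that $\delta^{2p}|\Pi|\le1$. Then \eqref{vino} gives $\mathcal B^{2p^2}\lesssim L^{Cp^2}K^{-0.2n+O(1)}$. We fix $\eta$ so small that this is at most $L^{Cp^2}/K$. For small $\gamma$, this contradicts \eqref{big}.

\medskip\noindent\textbf{Step 3: Proof of \eqref{spec}.}
Each $P_\xi$ has degree at most $2$ in $v$ and at most $n+2$ in $s$. Write $\|P\|_J=\sup_{J\times[-1,1]}|P|$. Let $\mathcal P$ be a maximal $M$-separated subset of $\{P_\xi:\xi\in\mathcal S\}$ for the norm $\|\cdot\|_{[0,1]}$. Since $|\xi|\lesssim\|P_\xi\|_{[0,1]}$,
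\[
|\mathcal S|\lesssim M^{3n+3}\#\mathcal P\le K^{0.1n}\#\mathcal P.
\]

Partition $[0,1)$ into nested families of intervals of length $M^{-j/6}$, $0\le j\le j_0$. Here $j_0$ is the largest integer with $M^{-j_0/6}\ge Mk/K$. Call one of these intervals $J$ \emph{large} for $P$ if
\[
\Big|\int_{v\in J}e(P)d\mu\Big|\ge\delta|J|/2.
\]
For $P\in\mathcal P$, the maximal intervals that are not large contribute at most $\delta/2$ to $\int e(P)d\mu$. By \eqref{prod}, their complement has length at least $\delta L^{-C}$. So there is a single chain $J_0\supset\dots\supset J_{j_0}$ all of whose members are large for a proportion $\delta L^{-C}$ of $\mathcal P$. We count these polynomials by moving up the chain.

The interval $J_{j_0}$ has length at most $K^{-0.98}$. For $v_0\in J_{j_0}$, the coefficient of $(v-v_0)^is^j$ in $P_\xi$ is $\lesssim\max(1,R\kappa^{2j-4})$. Use \eqref{vol} with $x=2$, $1.02$ and $0.04$. It shows that our polynomials split into at most $K^{1.27n+O(1)}$ families of diameter at most $M^{1/3}$ in $\|\cdot\|_{J_{j_0}}$.

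Consider a family of diameter at most $M^{1/3}$ in $\|\cdot\|_{J_{j+1}}$, and put $J=J_j$. Its diameter in $\|\cdot\|_J$ is $O(M^{2/3})$. Fix a member $P_0$ and cut $J$ into $M$ equal pieces. Define $\varphi(v,q)$ to be the integral of $e(P_0)d\mu_q$ over the piece containing $v$, divided by the length of that piece. Then $|\varphi|\le L^C$ by \eqref{prod}. For each member $P$, the function $P-P_0$ varies by $O(M^{-1/3})$ on the part of $q$ over a piece. Hence
\[
|\langle e(P-P_0),\bar\varphi\rangle|\ge\delta/4\quad\text{in }L^2\big(|J|^{-1}1_J\,dv\,d\nu(q)\big),
\]
where polynomials are evaluated at $(v,s_q)$.

Suppose that two members satisfy $\|P-P'\|_J\ge10M^{1/3}$. Expand $P-P'$ in powers of $(v-v_0)/|J|$. The constant term is at most $M^{1/3}$. So the linear or the quadratic coefficient is a polynomial in $s$ with supremum at least $M^{1/3}$. Outside $n+2$ intervals of length $2\varsigma$, this coefficient is $\gtrsim M^{1/3}\varsigma^{n+2}=M^{1/6}$. Van der Corput's lemma and \eqref{prod} give
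\[
|\langle e(P-P_0),e(P'-P_0)\rangle|\lesssim L^C(\varsigma^\beta+M^{-1/12})\lesssim L^C\delta^4.
\]
If $\mathcal N$ members are pairwise separated in this way, Cauchy--Schwarz gives $(\mathcal N\delta)^2\lesssim L^C(\mathcal N+\mathcal N^2\delta^4)$. Thus $\mathcal N\lesssim L^C\delta^{-2}$, and the family splits into $\lesssim L^C\delta^{-2}$ families of diameter at most $M^{1/3}$ in $\|\cdot\|_J$.

At the top of the chain, each family has at most one member. Since $L^C\delta^{-2}\le M^{1/6}$, the total loss along the chain is $K^{O(1)}$. So $\#\mathcal P\le K^{1.27n+O(1)}$, which proves \eqref{spec}.

\subsection{Finding Segments}\label{linesec}
We prove \eqref{fewbad} in cases (b) and (c) using the following inverse theorem.

\begin{lemma}\label{flat}
There is an absolute constant $C_1\ge100$ with the following property. Let $H$ be large, $k\ge H^{C_1}$ and $K\ge k^{C_1}$. Let $A\subset B(0,HK)\subset\R^2$ have at most $Hk$ points in each unit disc. Let $A$ be partitioned into at most $HK/k$ clusters $\fc$, each of diameter and cardinality at most $Hk$. Write $\bn=(1,\vartheta)$.

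Suppose that for every $\vartheta$ in a set $\Theta\subset[-1,1]$ of measure at least $k^{-7}$ we have
\begin{equation}\label{chirp}
\sum_b\sum_\fc\Big|\sum_{y\in\fc}e\big(a(y\cdot\bn)^2+b\,y\cdot\bn\big)\Big|\ge K^2/H.
\end{equation}
Here $H^{-1}\le|a|\le H$, and $b$ runs over a list of at most $HK$ numbers in $[-HK,HK]$, with at most $Hk$ in each unit interval. Both $a$ and the list may depend measurably on $\vartheta$.

Then some cluster has at least $kH^{-C_1}$ points within $k^{-10}$ of a line.
\end{lemma}

\begin{proof}
Suppose not. The exponents $C$ in this proof do not depend on $C_1$.

\emph{Only a few difference vectors matter.} Let $F(h)=K^{-1}\sum_be(bh)$. There are at most $H^3Kk$ pairs $(y,y+\xi)$ lying in a common cluster. By Cauchy--Schwarz, the sum over these pairs satisfies
\begin{equation}\label{pairs}
\sum_{(y,\xi)}e\big(2a(\xi\cdot\bn)(y\cdot\bn)+a(\xi\cdot\bn)^2\big)F(\xi\cdot\bn)\ge H^{-4}Kk.
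\end{equation}
We have $|F|\le H$ and $|F'|\lesssim H^2K$, and the integral of $|F|^2$ over a unit interval is $\lesssim H^2k/K$. So the set
\[
\Sigma_\vartheta=\{h:|h|\le2Hk,\ |F(h)|\ge H^{-8}\}
\]
is covered by $k^3$ intervals of length $1/K$. The pairs with $\xi\cdot\bn\notin\Sigma_\vartheta$ contribute at most $H^{-5}Kk$ to \eqref{pairs}.

Call $\xi$ \emph{popular} if $\xi\cdot\bn\in\Sigma_\vartheta$ for a proportion at least $1/k$ of $\Theta$. For at least half of $\Theta$, the unpopular pairs with $\xi\cdot\bn\in\Sigma_\vartheta$ contribute at most $2H^4K$. We keep only these $\vartheta$.

A popular $\xi$ meets the conditions for both $\vartheta$ and $\vartheta'$, with $|\vartheta-\vartheta'|\ge k^{-9}$, on a set of pairs $(\vartheta,\vartheta')$ of measure $\gtrsim k^{-16}$. Each such pair confines $\xi$ to $k^C$ squares of side $1/(Kk^2)$. By double counting, all popular vectors lie in $k^C$ such squares.

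From now on $\xi$ denotes the center of one of these squares. Let $\sigma_\xi$ be the sum of the unit masses at $y$, over the popular pairs whose difference lies in that square. Replacing each difference by its center changes \eqref{pairs} by $O(H^6K/k)$. Therefore
\[
\sum_\xi|\hat\sigma_\xi(S_\vartheta\xi)|\gtrsim H^{-5}Kk,\qquad\text{where }S_\vartheta=2a\,\bn\bn^T.
\]

\emph{Three directions.} The centers within $k^{-10}/2$ of a given line through $0$ have total mass at most $kH^{-C_1}\#A\le H^{2-C_1}Kk$. So we can choose $\xi_1,\xi_2,\xi_3$ successively with
\[
|\hat\sigma_{\xi_i}(S_\vartheta\xi_i)|\ge k^{-C}K,\qquad|\det(\xi_i,\xi_j)|\ge k^{-C}\quad(i\ne j).
\]
One triple works on a set $\Theta'$ of measure at least $k^{-C}$. We may also assume that on $\Theta'$ the number $a$ has a fixed sign and a fixed dyadic size.

Identify the symmetric $2\times2$ matrices with $\R^3$. Let $\nu$ be the positive measure on this space with
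\[
\hat\nu(S)=K^{-3}\prod_{i=1}^3\hat\sigma_{\xi_i}(S\xi_i).
\]
It has mass at most $k^C$ and is supported in a ball of radius $k^CK$. The three numbers $\xi_i^TS\xi_j$, $i<j$, are coordinates for $S$ with distortion at most $k^C$, and each $S\xi_i$ depends on only two of them. Also $\int_{B(0,k^C)}|\hat\sigma_{\xi_i}|^2\le k^{C'}K$. So the Loomis--Whitney inequality (B3) shows that every unit ball $B$ satisfies
\begin{equation}\label{threehalf}
\nu(B)\lesssim\int_{|S|\le1}|\hat\nu(S)|\,dS\le k^CK^{-3/2}.
\end{equation}

\emph{Decoupling for the cone.} Choose $|\chi(\vartheta)|=1$ so that the function
\[
\Phi(Y)=\int_{\Theta'}\chi(\vartheta)\,e(S_\vartheta\cdot Y)\,d\vartheta
\]
has $\int\Phi\,d\nu\ge k^{-C}$. The matrices $S_\vartheta$ lie on the cone $\det S=0$. Split $\Phi=\sum_J\Phi_J$ according to intervals $J$ of length $K^{-1/2}$ in $\vartheta$. Then $|\Phi_J|\le K^{-1/2}$. Since $|S_\vartheta-S_{\vartheta'}|\gtrsim|\vartheta-\vartheta'|/H$, the integral of $|\Phi_J|^2$ over a ball of radius $K$ is at most $k^CK^{3/2}$. So the integral of $|\Phi_J|^6$ is at most $k^CK^{-1/2}$. By (B1), the integral of $|\Phi|^6$ over such a ball is $\lesssim k^CK^{1.1}$.

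The frequencies of $\Phi$ are at most $k$. So H\"older's inequality and \eqref{threehalf} give
\[
k^{-C}\le\int|\Phi|^6d\nu\lesssim k^CK^{-3/2}K^{1.1}.
\]
This is false if $C_1$ is large.
\end{proof}

\begin{proof}[Proof of \eqref{fewbad} in cases (b) and (c)]
Suppose that \eqref{fewbad} fails. Define a \emph{patch} to be the part of $X_I$ in one $l_1$-square and one strip $jK\le u_I<(j+1)K$. A patch is a union of clusters. Since $l$ and $l_1$ are heavy, each $X_I$ has $\lesssim L^2\cL(l)N/K$ patches, and each patch has $\lesssim L^2\cL(l)K/k$ clusters. By \eqref{typ}, each cluster has $\lesssim L^4k$ points.

Let $Z$ be a bad tube for a direction $\omega\in I$. The matrix in Lemma \ref{witness}(i) has entries $O(L^C/K)$ and Hilbert--Schmidt norm at least $L^{-16}$. So the absolute values of its entries sum to at least $L^{-C}K$. In \eqref{far}, the factor $\Psi$ varies by $O(L^Ck/K)$ over a cluster. Hence
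\[
\sum_{x\in Z_i}\sum_{x'\in Z_{j'}}\sum_{\fc\subset Z_j}\Big|\sum_{y\in\fc}e\Big(\frac{(u(x)-u(y))^2}{2(t(x)-t(y))}+\frac{(u(y)-u(x'))^2}{2(t(y)-t(x'))}\Big)\Big|\ge L^{-C}K^3.
\]
Fix the best $x'$. By \eqref{squares} and the bound $Nl_1|I|\le K$, we can restrict $x$ to one $l_1$-square and $y$ to one patch at a cost of $\cL(l)^C$. Since $K^2l_1\le1/K$, we can then replace $t(x)$ and $t(y)$ by constants.

Fix a point $y_0$ of the patch. The phase is now a quadratic polynomial in $u(y-y_0)$. Its leading coefficient is
\[
\frac{t(x)-t(x')}{2(t(x)-t(y))(t(y)-t(x'))},
\]
which lies between $L^{-C}$ and $L^C$ in modulus because the three slabs are distinct. Its linear coefficient is $O(L^CK)$ and is an affine function of $u(x)$ with slope $\gtrsim1$ in modulus. By \eqref{strip}, this coefficient lies in a given unit interval for $\lesssim L^4k$ values of $x$.

For each $\omega$, a patch meets $O(1)$ tubes. So there are an arc $I$ and a patch that arises in this way for a proportion at least $\cL(l)^{-C}$ of the $\omega\in I$. Let $A$ be the image of this patch under
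\[
y\mapsto\tilde y=\big(u_I(y-y_0),\ k\,t_I(y-y_0)/l\big).
\]
Then $A$ has diameter $O(K)$, its clusters have diameter $O(k)$, and a unit disc meets $O(1)$ clusters. If $\omega$ makes an angle $\phi$ with the center of $I$, then $u(y-y_0)=\cos\phi\ \tilde y\cdot(1,\vartheta)$ with $\vartheta=\pm(Nl/k)\tan\phi$. Here $\vartheta$ ranges over an interval of length $\sim k^{-6}$. By positivity, we may extend the sum over $\fc$ to all clusters of the patch.

So Lemma \ref{flat} applies with $H=\cL(l)^{C_2}$, once we fix a large enough absolute constant $C_2$. It gives at least $kH^{-C_1}$ points of one cluster whose images lie within $k^{-10}$ of a line.

In case (c), the map $y\mapsto\tilde y$ is a similarity of ratio $N$. These points form a segment, which is a contradiction.

In case (b), split these points into $O(\Lambda)$ sets whose images have diameter at most $k/(10\Lambda)$. Each of the points is typical for some direction in $I$. Apply \eqref{typ} with $w=k/\Lambda\ge W$ and $\rho=l/\Lambda$. No scale in $[w/N,\rho]$ is heavy, so the total number of points is $\lesssim L^3k/\cL(l/\Lambda)=L^3kH^{-2C_1}$. This is again a contradiction.
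\end{proof}

\subsection{Interactions Between Segments}\label{flatsec}
It remains to prove \eqref{fewbad} in case (d). Suppose that it fails. In this section $A\lessapprox B$ means $A\le H^CB$, and $A\approx B$ means $A\lessapprox B\lessapprox A$.

For each segment $\fs$, choose a point $x_\fs\in\fs$ and a unit vector $p_\fs$ along its line. Write its points as
\[
x=x_\fs+\big(\alpha_xp_\fs+O(k^{-10})\big)/N,\qquad|\alpha_x|\le2k.
\]
By \eqref{frostman}, $\#\fs\approx k$, and $\lessapprox1$ of the numbers $\alpha_x$ lie in any unit interval. A disc of radius $\rho\ge k/N$ contains $\lessapprox N\rho/k$ of the points $x_\fs$. By \eqref{strip}, a tube meets $\lessapprox K/k$ segments. Define
\begin{equation}\label{hdef}
h(\fs,\ft)=\frac{\det(p_\fs,x_\fs-x_\ft)\det(p_\ft,x_\fs-x_\ft)}{|x_\fs-x_\ft|^3}.
\end{equation}

Suppose that $\fs$ and $\ft$ meet different slabs of a tube. Then $x_\fs-x_\ft$ makes an angle $O(L^8K/N)$ with $\pm\omega$. So $h=h(\fs,\ft)$ equals $(p_\fs\cdot\omega^\perp)(p_\ft\cdot\omega^\perp)/|t(x_\fs-x_\ft)|$ up to $O(L^CK/N)$. We have $|h|\approx1$, because we omitted segments nearly parallel to $\omega$. Freeze $\Psi$ and $\Delta t$ in \eqref{far} and expand the square. For $x\in\fs$ and $y\in\ft$ this gives
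\begin{equation}\label{bil}
K\,G(y,x)=A(x)B(y)\,e(\pm h\alpha_x\alpha_y)+O(1/k),\qquad|A|\lesssim L^4,\quad|B|=1.
\end{equation}

\medskip\noindent\textbf{Step 1: Resonance.}
Choose a $K/N$-separated set of directions with $\gtrapprox(N/K)^2$ bad tubes in total. Two given segments $\fs,\ft$ meet different slabs of $\lessapprox1$ of these tubes. Each such tube supplies coefficients $\tilde a_x$ on $\fs$, as follows. Take $a_xA(x)$ from Lemma \ref{witness}(ii) and \eqref{bil}, extend by zero, normalize so that $|\tilde a_x|\le1$, and conjugate if the sign in \eqref{bil} is negative.

Say that $y\in\ft$ \emph{resonates} with $\fs$ if one of these choices of coefficients satisfies
\[
\big|\mathbb E_{x\in\fs}\,\tilde a_x\,e\big(h(\fs,\ft)\alpha_x\alpha_y\big)\big|\ge H^{-C},
\]
for a suitable fixed $C$. If $y$ hears a slab, then it resonates with $\gtrapprox K/k$ segments meeting that slab. By Lemma \ref{witness}(ii), there are $\gtrapprox N$ points $y$ that each hear $m$ slabs in $\gtrapprox N/K$ of our directions.

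\medskip\noindent\textbf{Step 2: Segments in general position.}
Fix such a $y$, and a polynomial $P$ on $\R^2$ of degree less than $m$ and norm $1$. Some coefficient of $t\mapsto P(y+t\omega)$ is a trigonometric polynomial in $\omega$ of norm $\gtrsim1$. It is $\gtrapprox1$ outside $O(1)$ arcs, which we can take short enough to contain at most half of the directions belonging to $y$. For each remaining direction, Lagrange interpolation shows that $|P|\gtrapprox1$ throughout one of the $m$ slabs. Hence $y$ resonates with $\gtrapprox N/k$ segments $\fs$ that have $|P(x_\fs)|\gtrapprox1$.

Let $n$ be the dimension of this space of polynomials. Choose segments $\fs_1,\dots,\fs_n$ one at a time, each time using a polynomial that vanishes at the points $x_i=x_{\fs_i}$ already chosen. The evaluation functionals at $x_1,\dots,x_n$ then have determinant $\gtrapprox1$. So $y$ resonates with every member of $\gtrapprox(N/k)^n$ tuples that satisfy
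\begin{equation}\label{generic}
\max_i|P(x_i)|\gtrapprox\|P\|\qquad\text{whenever }\deg P<m.
\end{equation}

By double counting, one such tuple works for $\gtrapprox N$ points $y$. Fix it. There are then $\gtrapprox N/k$ segments $\ft$ in which $\gtrapprox k$ points resonate with all the $\fs_i$, using the same coefficients. Call these segments \emph{rich}, and put $\mathbf h(\ft)=(h(\fs_i,\ft))_{i\le n}$.

Let $\boldsymbol\alpha,\boldsymbol\alpha'\in\R^n$ be the coordinates of two independent uniform random elements of $\fs_1\times\dots\times\fs_n$. Let $F_\ft(\zeta)=\mathbb E_{y\in\ft}\,e(\alpha_y\zeta)$. For a rich $\ft$, multiply the $n$ resonance conditions, square, and average over $y\in\ft$. This gives $\mathbb E|F_\ft(\mathbf h(\ft)\cdot(\boldsymbol\alpha-\boldsymbol\alpha'))|\gtrapprox1$. So for some $\delta\approx1$, the event
\[
\mathcal E(\ft)=\{\mathbf h(\ft)\cdot(\boldsymbol\alpha-\boldsymbol\alpha')\in\Sigma_\ft\},\qquad\Sigma_\ft=\{|F_\ft|\ge\delta\},
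\]
has probability at least $\delta$. We have $|F_\ft'|\lesssim k$, and the integral of $|F_\ft|^2$ over a unit interval is $\lessapprox1/k$. So within each unit interval, $\Sigma_\ft$ is covered by $\lessapprox1$ intervals of length $1/k$.

\medskip\noindent\textbf{Step 3: Small minors are very small.}
Let $\ft,\ft'$ be rich, with vectors $\mathbf h,\mathbf h'$, and let $\mathsf m=h_1h_i'-h_ih_1'$. We claim that
\begin{equation}\label{minor}
\mathbb P\big(\mathcal E(\ft)\cap\mathcal E(\ft')\big)\lessapprox|\mathsf m|\qquad\text{if }|\mathsf m|\ge1/k.
\end{equation}
Fix all variables except $\alpha_1$ and $\alpha_i$. Put $\zeta=h_1\alpha_1+h_i\alpha_i$ and $\zeta'=h_1'\alpha_1+h_i'\alpha_i$, so that $h_1\zeta'-h_1'\zeta=\mathsf m\alpha_i$. The first event confines $\zeta$ to $\lessapprox k$ intervals of length $1/k$. Given one of them, $\zeta'$ lies in an interval of length $\lessapprox k|\mathsf m|$. The second event then confines $\zeta'$ to $\lessapprox k|\mathsf m|$ intervals of length $1/k$. The two choices determine $\alpha_i$, and then $\alpha_1$, up to an error $\lessapprox1$. So $\lessapprox k^2|\mathsf m|$ of the $\approx k^2$ pairs are possible, which proves \eqref{minor}.

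Choose a cube in $\R^n$ of side $H^{-C'}$ that contains $\mathbf h(\ft)$ for $\gtrapprox N/k$ rich segments. By Jensen's inequality, a proportion at least $\delta^{10}/2$ of the $10$-tuples of these segments satisfy
\[
\mathbb P\big(\mathcal E(\ft_1)\cap\dots\cap\mathcal E(\ft_{10})\big)\ge\delta^{10}/2.
\]
Small discs contain few segments, so we can choose such a tuple whose points $y_j=x_{\ft_j}$ are at mutual distances $\gtrapprox1$. Put $h_{ij}=h(\fs_i,\ft_j)$. Neither $\delta$ nor the bound \eqref{minor} depends on $C'$. So if $C'$ is large, \eqref{minor} forces
\begin{equation}\label{rankone}
|h_{11}h_{ij}-h_{i1}h_{1j}|\le1/k\qquad(i\le n,\ j\le10).
\end{equation}

\medskip\noindent\textbf{Step 4: Cubed distances.}
By \eqref{hdef} and \eqref{rankone},
\[
|x_i-y_j|^3=\frac{h_{11}}{h_{i1}h_{1j}}\det(p_{\fs_i},x_i-y_j)\det(p_{\ft_j},x_i-y_j)+O(H^C/k).
\]
The first determinant is an affine function of $y_j$ with coefficients depending on $i$. As a matrix in $(i,j)$ it therefore has rank at most $3$, and so does the second. Thus the main term has rank at most $9$, and there is a unit vector $b\in\R^{10}$ with
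\[
\Big|\sum_{j=1}^{10}b_j|x_i-y_j|^3\Big|\lessapprox1/k\qquad(i\le n).
\]
Take the product over all $2^{10}$ choices of signs,
\[
P(x)=\prod_{\pm}\sum_{j=1}^{10}\pm b_j|x-y_j|^3.
\]
This is a polynomial in $x$ of degree less than $m$, whose coefficients are polynomials in $b$ and the $y_j$. Since $|P(x_i)|\lessapprox1/k$ for all $i$, \eqref{generic} gives $\|P\|\lessapprox1/k$.

On the other hand, $P\ne0$ whenever $b\ne0$ and the $y_j$ are distinct. Indeed, each factor is real analytic on the connected set $\R^2\setminus\{y_1,\dots,y_{10}\}$. It is not identically zero, because it is not smooth at any $y_j$ with $b_j\ne0$. The \L ojasiewicz inequality (B4), on the set where $|b|=1$ and all $|y_j|\le1$, now gives
\[
\|P\|\gtrsim\prod_{j<j'}|y_j-y_{j'}|^C\gtrapprox1.
\]
Hence $k\le H^C$, which is false by the choice of $\beta$. This proves \eqref{fewbad} in the last case, and completes the proof of Proposition \ref{core}.

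\section{Proof of the Lower Bound}\label{lowersec}

We adapt an example from \cite[Section 2]{FGM}. For $1\le n\le N/2$, let $\xi_n$ be the point of the upper half circle with first coordinate $(n+a)/N$. Choose $a\in[0,1]$ so that no $\xi_n$ is within $N^{-2}/10$ of an endpoint of one of the arcs $\theta\cap S^1$.

Let $1\le Q\le N/2$ be an integer. Split the $\xi_n$ into $Q$ runs of about $N/Q$ consecutive points, and give each run an independent random sign. Put $F(x)=\sum_n\pm e(\xi_n\cdot x)$. If $|x|\le Q/100$, the sum over each run has modulus $\sim N/Q$. By the Paley--Zygmund inequality, $|F(x)|\gtrsim N/\sqrt Q$ with probability $\gtrsim1$. So for some choice of signs this holds on a subset of $B(0,Q/100)$ of area $\gtrsim Q^2$. Since $|F|$ has period $N$ in $x_1$, it holds on a subset of $B_{N^2}$ of area $\gtrsim NQ^2$.

Let $\phi$ be a Schwartz function with $|\phi|\ge1$ on the unit disc and with spectrum in $B(0,1/100)$. Then $f(x)=C^{-1}\phi(x/N^2)F(x)$ belongs to the original class $\mathcal F$. Taking $Q$ to be a small constant times $N^2/\lambda^2$ gives $|U_\lambda\cap B_{N^2}|\gtrsim N^5\lambda^{-4}$. This completes the proof of Theorem \ref{sharp}.

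\section{Further Remarks}\label{remsec}

\subsection{Suggestions for a First Reading}
A good starting point is Lemma \ref{witness}(ii) together with Section \ref{flatsec}, under the assumption that $X$ is a union of segments. The peaks of the Weyl sum have this form, since they lie on horizontal lines. For the parabola, the denominator in \eqref{hdef} is the cube of the vertical distance, and the matrix $(t_i-t_j')^3$ has rank at most $4$. Step 4 then gives no contradiction. This is the point at which the two curves differ.

\subsection{What Remains Open}
We do not know the true order of $\sup_{f\in\mathcal F}|U_\lambda\cap B_{N^2}|$ for $N^{1/2}<\lambda<N^{1-c_0}$. It lies between $N^5\lambda^{-4}$ and the bound of Theorem \ref{main}. It would also be interesting to know whether parabolas are the only real analytic curves of nonzero curvature for which \eqref{old} is sharp at an intermediate height.

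\section*{Appendix A: Some Results in Fourier Analysis}

We use the notation of Section \ref{redsec}, with $f\in\mathcal F$ and $10\le r\le N$.

\begin{lemma}\label{L4}
Let $Y\subset B_{N^2}$ be $1$-separated. For each $\tau$, let $Z_\tau$ be a finite set with $Y\subset Z_\tau+C\tau^*$. Then
\[
\sum_{y\in Y}|f(y)|^4\lesssim N^\epsilon r^3\sum_\tau\Big(\sum_{z\in Z_\tau}g_\tau(z)\Big)^2+1.
\]
\end{lemma}

\begin{proof}
Let $F_\tau=f_\tau\sum_T\psi_T$, where the sum is over the tiles meeting $Z_\tau+N^\epsilon\tau^*$. Then $F=\sum_\tau F_\tau$ equals $f+O(N^{-10})$ on $Y$. By \eqref{lc},
\[
|F_\tau(x)|^2\lesssim N^{O(\epsilon)}\sum_{z\in Z_\tau}g_\tau(z)\langle x-z\rangle_\tau^{-10}.
\]
Since $F$ has bounded spectrum, $\sum_Y|F|^4\lesssim\|F\|_4^4$. By (B1), this is $\lesssim\sum_{\tau,\tau'}\int|F_\tau F_{\tau'}|^2$. If the directions of $\tau$ and $\tau'$ make an angle $\phi$, then
\[
\int\langle x-z\rangle_\tau^{-10}\langle x-z'\rangle_{\tau'}^{-10}dx\lesssim\frac{r^3}{1+r|\sin\phi|}.
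\]
The sum of the right side over $\tau'$ is $O(r^3\log r)$, so Schur's test finishes the proof.
\end{proof}

\begin{lemma}\label{highlow}
We have $g=g^{\rm lo}+g^{\rm hi}$, where $|g^{\rm lo}|\lesssim N$ and $\int_B|g^{\rm hi}|^2\lesssim N^4\rho/r$ for every ball $B$ of radius $N\le\rho\lesssim N^2$.
\end{lemma}

\begin{proof}
Expand $g$ as the sum of the $O(N^2/r)$ bounded functions $(f_\theta\bar f_{\theta'})*(r^{-3}\langle\cdot\rangle_\tau^{-10})$ with $\theta,\theta'\subset\tau$. Put the $O(N)$ pairs at distance at most $C/N$ into $g^{\rm lo}$.

For any other pair, consider a vector in $\theta-\theta'+B(0,1/\rho)$. Its length determines the distance between the two caps up to $O(1/N)$. Its direction determines their midpoint up to $O(N/\rho)$ and a sign. So these sets have overlap $O(N^2/\rho)$. Plancherel's theorem, with a cutoff adapted to $B$, gives $\int_B|g^{\rm hi}|^2\lesssim(N^2/\rho)(N^2/r)\rho^2$.
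\end{proof}

\section*{Appendix B: Background}

\noindent\textbf{(B1) Square function and decoupling estimates.}
Suppose that $F_\tau$ has spectrum in a fixed dilate of the $1/r\times1/r^2$ cap $\tau$ of the circle. Then
\[
\Big\|\sum_\tau F_\tau\Big\|_4\lesssim\Big\|\Big(\sum_\tau|F_\tau|^2\Big)^{1/2}\Big\|_4,\qquad\Big\|\sum_\tau F_\tau\Big\|_6\lesssim_\epsilon r^\epsilon\Big(\sum_\tau\|F_\tau\|_6^2\Big)^{1/2}.
\]
The first inequality is due to Fefferman and C\'ordoba \cite{Cor}, and the second to Bourgain and Demeter \cite[Theorem 1.1]{BD}. The second also holds for the $1\times r^{-1}\times r^{-2}$ sectors of a truncated circular cone in $\R^3$ \cite[Theorem 1.2]{BD}.

\medskip\noindent\textbf{(B2) The double large sieve} \cite{BI}.
Let $\nu,\nu'$ be finite positive measures on $[-A,A]^d$, and let $|a|,|b|\le1$. Given real numbers $\lambda_i$, let $\Pi$ be the box $|\xi_i|\le R_i=\max(1,|\lambda_i|)$. Then
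\[
\Big|\iint a(x)b(y)\,e\Big(\sum_i\lambda_ix_iy_i\Big)d\nu(x)d\nu'(y)\Big|^2\lesssim_{A,d}|\Pi|\,E(\nu)E(\nu').
\]
Here $E(\nu)$ is the $\nu\times\nu$ measure of the pairs with $|x_i-x_i'|\le1/R_i$ for all $i$. It satisfies $E(\nu)\lesssim_d|\Pi|^{-1}\int_\Pi|\hat\nu|^2$. In \eqref{vino}, $\nu$ and $\nu'$ are the $p$-fold convolutions of the images of $\mu$ and $\mu'$ under $(\phi_{ij})$.

\medskip\noindent\textbf{(B3) The Loomis--Whitney inequality.}
For $F_1,F_2,F_3\in L^2(\R^2)$,
\[
\int_{\R^3}|F_1(x_2,x_3)F_2(x_1,x_3)F_3(x_1,x_2)|\,dx\le\|F_1\|_2\|F_2\|_2\|F_3\|_2.
\]

\noindent\textbf{(B4) The \L ojasiewicz inequality} \cite[Corollary 2.6.7]{BCR}.
Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $F_2$ vanishes wherever $F_1$ does, then $|F_2|^C\le C|F_1|$ for some constant $C$.

\medskip\noindent\textbf{(B5) Uniform subsets.}
For large $N$, a set of at most $N^2$ points in the unit disc can be partitioned into at most $N^\epsilon$ parts with the following property. For each part and each $\rho=2^j/N$, $j\ge0$, the $\rho$-squares meeting the part contain the same number of its points up to a factor $C_\epsilon$.

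This is a standard argument of Bourgain; see also \cite{KS}. Go through the scales $2^{jT}/N$ from the smallest to the largest, each time keeping the squares whose numbers of points lie in the best dyadic range. This retains a proportion $\gtrsim(\log N)^{-1}(2T+2)^{-(\log_2N)/T}$, which exceeds $N^{-\epsilon/2}$ for a large constant $T$. Then repeat with the remaining points.

\end{document}
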